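\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Me}{\mathcal{M}_{\varepsilon}}
\newcommand{\spn}{\operatorname{sp}}

\title{When Errors in a Human Model Do Not Compound: A Minimum-Phase Threshold for AI Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An artificial intelligence (AI) platform that advises a human must plan with an imperfect model of that human. If the model mispredicts each action by $\varepsilon$, the standard guarantee loses a fraction of the payoff of order $\varepsilon T$ over $T$ steps. We determine when the platform can cancel this error in all controlled systems at once. For finite hidden-state models that satisfy three generic conditions, we define an index $\rho$ that plays the role of the largest zero of a linear system. If $\rho<1$, a robust dynamic program does as well, up to $O(\varepsilon)$, as a platform that knows the human exactly but has an $O(\varepsilon)$ fraction of its messages garbled. No constant depends on the system or the horizon, and the order of this fraction is optimal. If $\rho>1$, then for every $\varepsilon>0$ some system forces a constant loss on every strategy. Both cases occur on open sets of models when the messages are the actions. With one more message, such as silence, $\rho=0$ for almost every model.
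\end{abstract}

\begin{IEEEkeywords}
Cyber-Physical-Human Systems, Human Model, Robust Control, Zero Dynamics, Comparison of Experiments.
\end{IEEEkeywords}

\section{Introduction}

Driver assistance, flight support and maintenance planning are cyber-physical-human systems in which an AI platform can act only by advising a person. The platform must therefore anticipate how its advice will be received. Adherence-aware Markov decision processes do so for a human who either complies or reverts to a baseline \cite{gcp}, and they have been extended to platforms that may withhold advice \cite{chen}. Dave, Bang and Malikopoulos \cite{dave} treat a partially observed system and a human with a hidden internal state. They separate the estimation of the two and introduce an approximate human model (AHM), which predicts each action within $\varepsilon$ in total variation.

Their guarantee rests on approximate information states \cite{ais}. Relative to the range of the payoff, it is of order $\varepsilon$ times the effective horizon, which is the tight order for general simulation bounds \cite{lobel}. A model with one percent error thus certifies nothing beyond about a hundred decisions. The horizon-free bounds that we know of depend on the number of system states \cite{solan}, or on ergodicity or a Doeblin condition for the system \cite{kara,doeblin}. This leaves open whether a human model of fixed accuracy can be relied on in every system and for any length of time.

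Human error differs from other model error because it enters at the same place as the advice, so the platform may be able to counteract it. For the comply-or-revert human, planning for the lowest plausible adherence level is known to be robust \cite{gcp}. With an internal state, however, each correction changes the human's later behavior and calls for further corrections.

In this letter, we identify when this cascade can be stabilized. Our contributions are:
\begin{enumerate}
\item an index $\rho$ of the human model (Definition \ref{def:index}) such that, if $\rho<1$, model error costs no more than garbling an $O(\varepsilon)$ fraction of the messages, in every system (Theorem \ref{thm:main});
\item a resulting bound on the ordinary optimality gap, averaged over the human's rate of mishearing, that depends on neither system nor horizon (Theorem \ref{thm:gap});
\item a converse for $\rho>1$ (Theorem \ref{thm:converse}); and
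\item a proof that one message beyond the actions gives $\rho=0$ for almost every model (Theorem \ref{thm:generic}).
\end{enumerate}

Several ideas come from elsewhere. Comparing two humans by making one imitate the other follows Blackwell \cite{blackwell}, and the corresponding relation for labeled Markov decision processes is studied in \cite{fks}. A handicapped benchmark is resource augmentation \cite{sleator}. Trading one small perturbation against another, uniformly in the size of a system, is familiar from percolation \cite{ag}. Unstable zeros limit linear minimum-variance control \cite{astrom}, and our converse uses a random probe as in watermarking \cite{mo}. To our knowledge, the index and the four theorems are new.

Section \ref{sec:problem} formulates the problem, and Section \ref{sec:framework} proves the results. Section \ref{sec:example} computes the index in examples, and Section \ref{sec:conclusion} concludes.

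\section{Problem Formulation}\label{sec:problem}

All alphabets are finite. At each $t=0,\dots,T-1$, the system displays $O_t=(Y_t,\Xi_t)$ to the platform and the human. The platform sends a message $A_t\in\cA$ and then observes the human's action $U_t\in\cU$, where $|\cA|\ge|\cU|\ge2$. The feature $Y_t\in\mathcal Y$ is the part of the display that the human model reads. The alphabet of the remainder $\Xi_t$ may vary with the system. The \emph{public history} is $Z_t=(O_{0:t-1},U_{0:t-1})$.

A \emph{system} consists of a horizon $T$, kernels $\mathsf P(o_t\,|\,z_t)$ and a payoff $F(Z_T)\in[0,1]$. Each partially observed system of \cite{dave} has this form, with $F$ the conditional expectation of the rescaled total reward. Conversely, each system here has that form, with the history as its state.

A \emph{human} is any family of kernels $\mu(u_t\,|\,z_t,o_t,a_{0:t})$. A strategy $\boldsymbol g$ selects $A_t$ from $(Z_t,O_t,A_{0:t-1})$ and private randomness. We write $J(\boldsymbol g,\mu)=\E[F(Z_T)]$ and $V(\mu)=\max_{\boldsymbol g}J(\boldsymbol g,\mu)$. Conditional distributions of past messages and private variables given $Z_t$, or given $(Z_t,O_t)$, coincide and do not depend on the system, because its kernels cancel in Bayes' rule.

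A \emph{model} has $n$ internal states and an initial distribution $b_0$, written as a row vector. For each \emph{letter} $\ell=(y,a,u)$, the entry $M_\ell(s,s')$ is the probability that a human in state $s$ who receives $(y,a)$ takes action $u$ and moves to $s'$. The associated AHM starts from $\hat S_0=b_0$ and is given by
\begin{equation}
\hat\mu(u\,|\,\hat s,y,a)=\hat sM_{y,a,u}\one,\quad
\hat S_{t+1}=\frac{\hat S_tM_{Y_t,A_t,U_t}}{\hat S_tM_{Y_t,A_t,U_t}\one}.
\end{equation}
The update in \cite[Definition 1]{dave} omits $U_t$. We include it because Bayes' rule requires it, and the example in \cite{dave} uses it.

Let $\Me$ be the set of humans whose kernel is within $\varepsilon$ of $\hat\mu$ in total variation after every history. These humans need not have finitely many states, and they may react to $\Xi_t$.

We write $\|\cdot\|$ for the $\ell_1$ norm and $\delta_s$ for a unit row vector. For a word $w=\ell_1\cdots\ell_k$, let
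\[
M_w=M_{\ell_1}\cdots M_{\ell_k},\qquad P(w)=\min_s\delta_sM_w\one .
\]

\begin{definition}\label{def:garble}
Let $0\le\eta\le\lambda\le\frac12$, $\omega_0=\eta$ and $\omega_1=\lambda$. Let $D_t\in\{0,1\}$ be an exogenous Markov chain with $D_{-1}=0$ and $\mathsf P(D_t=1\,|\,D_{t-1}=d)=\omega_d$. Under \emph{$(\eta,\lambda)$-garbling}, the message is replaced by a uniformly random one whenever $D_t=1$, without the platform being told. The optimal payoff of a platform that knows $\mu$ and suffers this garbling is $V^{\eta,\lambda}(\mu)$.
\end{definition}

Each message is garbled with probability at most $2\eta$. The garbling is independent over time if $\lambda=\eta$, and otherwise comes in short bursts.

\begin{problem}\label{prob}
Determine the models for which a strategy computed without knowledge of $\mu\in\Me$ earns $V^{\eta,\lambda}(\mu)-o(1)$, with $\eta=o(1)$ as $\varepsilon\to0$, uniformly over all systems.
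\end{problem}

\begin{remark}\label{rem:needed}
A handicap of order $\varepsilon$ is unavoidable. Let $n=1$, $\cA=\cU=\{0,1\}$ and $\varepsilon\le\frac18$, and let the model comply with probability $\frac34$. For $i\in\{0,1\}$, let $\mu_i$ follow the model, except that it complies with probability $\frac34+\varepsilon$ after $U_0=i$. Pay $1$ if the frequency of action $1$ exceeds $\frac34+\frac\varepsilon2$. As $T\to\infty$, every strategy earns at most $\frac12+o(1)$ with one of these two humans. For $\eta\le\varepsilon/2$, however, $V^{\eta,\lambda}(\mu_i)\ge\frac34-\frac\eta4-o(1)$. In particular, the ordinary gap $V(\mu)-J(\boldsymbol g,\mu)$ does not vanish uniformly over systems.
\end{remark}

We make no assumption on the system. Until Subsection \ref{sub:generic}, we assume the following of the model.

\begin{assumption}\label{a:pos}
For some $p>0$, $P(\ell)\ge p$ for every letter $\ell$, and $\delta_sM_w\one\le P(w)/p$ for every state $s$ and word $w$.
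\end{assumption}

\begin{assumption}\label{a:exc}
There are integers $m\ge1$ and $0\le r\le m$ with this property. For every distribution $b$ and word $w$ of length $m$, the vectors $bM_{w'}$ span $\mathbb R^n$, where $w'$ ranges over the words obtained from $w$ by changing at most $r$ messages.
\end{assumption}

\begin{assumption}\label{a:auth}
For each $y$, the vectors $\hat\mu(\cdot\,|\,\delta_s,y,a)-\hat\mu(\cdot\,|\,\delta_s,y,a')$, over all $s,a,a'$, span the zero-sum vectors in $\mathbb R^{\cU}$.
\end{assumption}

Assumption \ref{a:pos} keeps all actions possible and limits the influence of the initial state. Assumptions \ref{a:exc} and \ref{a:auth} say that messages can move the belief and the action distribution in every direction. All three hold for almost every model (Theorem \ref{theorem:placeholder}\unskip). The first two also hold, with $r=m$, if the state records the last $m$ adherence indicators and action probabilities are positive, as in the learned model of \cite{dave}.

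\section{Error Cancellation Framework}\label{sec:framework}

Subsection \ref{sub:index} defines the index. Subsection \ref{sub:imitate} shows that one human can be steered to imitate another, and Subsection \ref{sub:guarantee} derives the performance guarantees. Subsections \ref{sub:converse} and \ref{sub:generic} give the converse and the effect of an additional message.

\subsection{The phase index}\label{sub:index}

A difference between two distributions of the internal state lies in $\cE=\{e\in\mathbb R^n:e\one=0\}$. The index measures whether it can be removed without ever showing in the actions.

A \emph{split} of a row vector $e$ is a family $x=(x_a)_{a\in\cA}$ of real row vectors with sum $e$. Its \emph{successors} under $y$ are the vectors $\sum_ax_aM_{y,a,u}$, $u\in\cU$.

\begin{definition}\label{def:index}
A \emph{$k$-step play} from $e$ is a family $(e_w)_{|w|\le k}$ with $e_\emptyset=e$ such that, for all $|w|<k$, $y\in\mathcal Y$ and $\bar a\in\cA$, the vectors $e_{w(y,\bar a,u)}$, $u\in\cU$, are the successors under $y$ of some split of $e_w$. It is a \emph{concealment} if $e_w\in\cE$ whenever $|w|=k$. Its \emph{cost} is $\max_{|w|=k}\|e_w\|/P(w)$. Let $\kappa_k$ be the supremum, over $e\in\cE$ with $\|e\|\le1$, of the least cost of a concealment from $e$. The \emph{phase index} is
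\[
\rho=\inf_{k\ge1}\kappa_k^{1/k}.
\]
The model is \emph{minimum phase} if $\rho<1$.
\end{definition}

Here $\bar a$ stands for the message that the platform intends to send, and the split for a small random departure from it. Successors have the same total mass as their parent, so every vector in a concealment lies in $\cE$.

By Assumption \ref{a:auth}, there is a linear map $R_y$ taking each zero-sum $v\in\mathbb R^{\cU}$ to a split of $0$ whose successors have masses $v(u)$. There is also a linear map $N_y$ taking each $e\in\cE$ to a split of $e$ with successors in $\cE$: put $e$ on one message and subtract $R_y$ of the resulting masses. Hence $\kappa_k<\infty$. Since $P(ww')\ge P(w)P(w')$, concatenation gives $\kappa_{k+k'}\le\kappa_k\kappa_{k'}$. Each $\kappa_k$ is determined by finitely many linear programs, so minimum phase has a finite certificate.

\subsection{Exact imitation}\label{sub:imitate}

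Fix $0<\eta\le\lambda\le\frac12$ and a rule $\sigma(z,o)\in\cA$ for the intended message. We describe the garbling by a \emph{choice} $C_t\in\{\circ\}\cup\cA$. The choice $\circ$ has flag $d(\circ)=0$ and message $a(\circ)=\sigma(z,o)$. A choice $c\in\cA$ has flag $d(c)=1$ and message $a(c)=c$. Given the previous flag $d$, garbling draws the choice from
\[
\pi(\circ\,|\,d)=1-\omega_d,\qquad \pi(c\,|\,d)=\omega_d/|\cA|\quad(c\in\cA).
\]
Note that $\pi(c\,|\,d)\ge\omega_d/|\cA|$ for every choice. Our platform will draw $C_t$ itself, from a perturbation of $\pi$, and set $D_t=d(C_t)$.

For any way of drawing the choices, define
\begin{align*}
\alpha_z^d&=\E[\hat S_t\,\I(D_{t-1}=d)\,|\,Z_t=z],\\
\alpha_z(c)&=\E[\hat S_t\,\I(C_t=c)\,|\,Z_t=z,O_t=o],
\end{align*}
and let $q'(u)$ be the probability of $U_t=u$ given $(z,o)$. We suppress $o=(y,\xi)$ in the notation and write $zou$ for the extended history.

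\begin{lemma}\label{lem:rec}
If the human is in $\Me$, then
\begin{equation}\label{eq:rec}
\sum_{u,d}\Big\|q'(u)\alpha^d_{zou}-\!\!\sum_{c:\,d(c)=d}\!\!\alpha_z(c)M_{y,a(c),u}\Big\|\le2\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat S_{t+1}^u$ be the updated belief if the action is $u$. Since $\hat\mu(u)\hat S^u_{t+1}=\hat S_tM_{y,A_t,u}$, the vector inside the norm equals
\[
\E\big[\I(D_t=d)\,(\mu(u)-\hat\mu(u))\,\hat S^u_{t+1}\,\big|\,z,o\big].
\]
Now use $\|\hat S^u_{t+1}\|=1$ and $\sum_u|\mu(u)-\hat\mu(u)|\le2\varepsilon$.
\end{proof}

A \emph{target} consists of kernels $q(u\,|\,z,o)$ and nonnegative row vectors $\beta_z^0,\beta_z^1$ of total mass one, starting from $(b_0,0)$, that satisfy \eqref{eq:rec} with $(q,\beta)$ in place of $(q',\alpha)$, where $\beta_z(c):=\sum_d\pi(c\,|\,d)\beta_z^d$. By Lemma \ref{lem:rec}, any human in $\Me$ who receives the garbled messages of $\sigma$ generates a target. Given a target, put
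\[
\Delta_z^d=\alpha_z^d-\beta_z^d,\qquad e_z=\Delta_z^0+\Delta_z^1\in\cE,
\]
and $x_c=\alpha_z(c)-\beta_z(c)$. Subtracting the two recursions gives
\begin{equation}\label{eq:diff}
q'(u)\alpha^d_{zou}-q(u)\beta^d_{zou}=\!\!\sum_{c:\,d(c)=d}\!\!x_cM_{y,a(c),u}+f_u^d,
\end{equation}
where $\sum_{u,d}\|f^d_u\|\le4\varepsilon$.

The platform cannot see the internal state. Its own past random messages, however, tell it more about that state than the public history does. This lets it realize any small split. Let
\begin{equation}
\Lambda=\max\{\eta\lambda^m,\ \eta^{r+1}\}.
\end{equation}

\begin{lemma}\label{lem:steer}
There is $\chi>0$, depending only on the model, with the following property. Let the human be in $\Me$ with $\varepsilon\le p/4$, let $t\ge m$, and suppose that all earlier choices were drawn with probabilities at least $\pi/2$. Let $(x_a)_{a\in\cA}$ be a split of $e_z$ with
\begin{equation}\label{eq:small}
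\max_a\|x_a\|+\|\Delta^0_z\|+\|\Delta^1_z\|\le\chi\Lambda,
\end{equation}
and let $x_\circ=0$. Then $C_t$ can be drawn with probabilities that are at least $\pi/2$ and affine in $x$, so that $\alpha_z(c)-\beta_z(c)=x_c$ for every $c$.
\end{lemma}

\begin{proof}
Let $\Gamma=\E[\omega_{D_{t-1}}\hat S_t^\top\hat S_t\,|\,z]$. To bound it below, condition also on everything before time $t-m$, and let $b=\hat S_{t-m}$. Let $w$ be the word of the last $m$ steps, written with the intended messages.

A word $w'$ as in Assumption \ref{a:exc} can arise with flag $1$ exactly at the changed messages, or with flag $1$ at all $m$ steps. Under $\pi$, the probability of these choices times the final weight $\omega_{D_{t-1}}$ is at least $\eta^{r+1}(2|\cA|)^{-m}$ in the first case and $\eta\lambda^m|\cA|^{-m}$ in the second. The actual choice probabilities lose at most a factor $2^m$. The observed actions have probability at least $(p/2)^m$, and conditioning on them divides by at most one. With $s_{w'}=bM_{w'}/(bM_{w'}\one)$, the conditional value of $\Gamma$ therefore dominates
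\[
\Lambda\Big(\frac{p}{8|\cA|}\Big)^m\sum_{w'}s_{w'}^\top s_{w'} .
\]
By Assumption \ref{a:exc} and compactness, the sum is positive definite uniformly in $(b,w)$. So $\Gamma\succeq2|\cA|\chi\Lambda I$ for some $\chi>0$.

Let $\zeta_c=x_c-\sum_d\pi(c\,|\,d)\Delta_z^d$, so that $\sum_c\zeta_c=0$ and $\|\zeta_c\|\le\chi\Lambda$. Draw $C_t=c$ with probability
\[
\pi(c\,|\,D_{t-1})+\omega_{D_{t-1}}\,\zeta_c\Gamma^{-1}\hat S_t^\top .
\]
These numbers sum to one. The second term has modulus at most $\omega_{D_{t-1}}/(2|\cA|)$, which is at most half the first. Finally, $\alpha_z(c)=\sum_d\pi(c\,|\,d)\alpha_z^d+\zeta_c=\beta_z(c)+x_c$.
\end{proof}

\begin{lemma}\label{lem:imitate}
Let $\rho<1$. There is $K$, depending only on the model, such that the following holds whenever $\eta\le1/K$ and $K\varepsilon\le\Lambda$. For every $\mu\in\Me$ and every target, some strategy achieves $\|q'-q\|\le K\varepsilon/m$ at times $t<m$, and $q'=q$ at all times $t\ge m$, after every public history.
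\end{lemma}

\begin{proof}
Choose $k$ with $\kappa_k<1/16$. Take least-cost concealments from the vectors $\delta_s-\delta_n$ and extend them linearly. Each $e\in\cE$ then has a concealment $(e_w)$ of cost at most $\|e\|/8$, with splits $x^{w,y,\bar a}$ that are linear in $e$. Constants in $O(\cdot)$ below depend only on $p,m,k$ and the norms of these linear maps and of $R_y,N_y$. For large $K$ we have $\varepsilon\le p^k/(16k)$ and $\eta\le1/(4k)$. In particular, \eqref{eq:rec} gives $q(u)\ge p-2\varepsilon\ge p/2$.

\emph{1) Start.} For $t<m$, draw the choices from $\pi$. Put $\Delta_z=\sum_d\|\Delta_z^d\|$, which is initially zero. Then $\sum_c\|x_c\|\le\Delta_z$, and \eqref{eq:diff} gives
\[
\|q'-q\|\le\Delta_z+4\varepsilon,\qquad \Delta_{zou}\le\tfrac4p(\Delta_z+4\varepsilon).
\]
Both quantities are thus $O(\varepsilon)$ for $t<m$.

\emph{2) One step.} Divide the remaining time into blocks of length $k$. Let $e$ be the value of $e_z$ at the start of a block, and take its concealment $(e_w)$. At a history $z$ in the block, let $w$ be the word so far, written with the intended messages. Let $q_w\ge(p/2)^k$ be the product of the target probabilities along it. Write
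\[
e_z=e_w/q_w+\varrho_z,
\]
where $\varrho_z\in\cE$ is zero at the start of the block. With $\bar a=\sigma(z,o)$, apply Lemma \ref{lem:steer} to the split
\begin{equation}\label{eq:split}
x=x^{w,y,\bar a}/q_w+N_y\varrho_z+R_yv,
\end{equation}
where $v$ is zero-sum and $\|v\|\le4\varepsilon$. Step 4 verifies \eqref{eq:small}.

The first two terms of \eqref{eq:split} have successors of mass zero. Taking masses in \eqref{eq:diff} therefore gives
\[
q'(u)-q(u)=v(u)+\textstyle\sum_df^d_u\one .
\]
The map $v\mapsto(-\sum_df_u^d\one)_u$ is continuous. Its values are zero-sum by this identity, and they have norm at most $4\varepsilon$. By Brouwer's theorem it has a fixed point, and for this $v$ we get $q'=q$. Dividing \eqref{eq:diff} by $q(u)$ now gives
\begin{equation}\label{eq:rem}
\|\varrho_{zou}\|=O(\|\varrho_z\|+\varepsilon),\qquad\|\Delta^0_{zou}\|\le8\varepsilon/p .
\end{equation}
Hence $\|\varrho_z\|=O(\varepsilon)$ throughout the block.

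\emph{3) One block.} We have $\beta_z(\circ)\ge\frac12(\beta_z^0+\beta_z^1)$ and $\beta_z(\circ)\ge(1-\eta)\beta_z^0$ entrywise. Iterate the $d=0$ part of the target recursion, using the first bound at the first step and the second afterwards. For $|w|=k$, since $P(w)\ge p^k$,
\[
q_w\ge\tfrac12(1-\eta)^kP(w)-2k\varepsilon\ge P(w)/4 .
\]
At the end of the block, therefore,
\[
\|e_z\|\le\frac{\|e\|P(w)}{8q_w}+O(\varepsilon)\le\frac{\|e\|}2+O(\varepsilon).
\]

\emph{4) Induction.} By Steps 1 and 3, $\|e\|=O(\varepsilon)$ at the start of every block, with one constant for all blocks. By \eqref{eq:split} and \eqref{eq:rem}, the left side of \eqref{eq:small} is then at most $K_1\varepsilon$ at each step, for every admissible $v$, provided the earlier steps were carried out. Here $K_1$ does not depend on $t$, $\eta$ or $\lambda$. Taking $K\ge K_1/\chi$ makes each step feasible in turn.
\end{proof}

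\subsection{Performance guarantees}\label{sub:guarantee}

The strategy of Lemma \ref{lem:imitate} uses $\mu$, but we need it only in the analysis. The platform solves the robust dynamic program \cite{iyengar,nilim} with $\underline V_T(z,\hat s)=F(z)$ and
\begin{equation}\label{eq:dp}
\underline V_t(z,\hat s)=\sum_o\mathsf P(o\,|\,z)\max_a\min_\nu\sum_u\nu(u)\underline V_{t+1}(zou,\hat s'),
\end{equation}
where $\nu$ ranges over distributions within $\varepsilon$ of $\hat\mu(\cdot\,|\,\hat s,y,a)$ and $\hat s'$ is the updated belief. For the systems of \cite{dave}, this is their recursion on the AHM state and the system belief, with an inner minimization added. Let $\boldsymbol g^{\text{rob}}$ be the maximizing strategy.

\begin{theorem}\label{thm:main}
Let $\rho<1$. There is $K$, depending only on the model, such that if $\eta\le1/K$ and $K\varepsilon\le\max\{\eta\lambda^m,\eta^{r+1}\}$, then in every system and for all $\mu,\mu'\in\Me$,
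\begin{equation}
J(\boldsymbol g^{\text{\rm rob}},\mu)\ \ge\ V^{\eta,\lambda}(\mu')-K\varepsilon .
\end{equation}
In particular, for any fixed $\lambda\in(0,\frac12]$ and all small $\varepsilon$, it suffices to take $\eta=K\varepsilon/\lambda^m$.
\end{theorem}

\begin{proof}
Let $\underline V$ be the initial value of \eqref{eq:dp}. The minimizers in \eqref{eq:dp} define a human $\mu^-\in\Me$. Backward induction gives $J(\boldsymbol g^{\text{rob}},\mu)\ge\underline V=V(\mu^-)$.

The value $V^{\eta,\lambda}(\mu')$ is attained by a deterministic strategy. Since that strategy does not observe the garbling, it is a rule $\sigma(z,o)$. Apply Lemma \ref{lem:imitate} to the human $\mu^-$ and the target generated by $\sigma$ and $\mu'$. The two distributions of $Z_T$ are within $K\varepsilon$ in total variation, so $V(\mu^-)\ge V^{\eta,\lambda}(\mu')-K\varepsilon$.
\end{proof}

By Remark \ref{rem:needed}, the order $\eta=O(\varepsilon)$ cannot be improved in general. That remark used a system tuned to the model's adherence level. We now show that no system can be tuned to many levels at once. Define
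\[
M^\theta_{y,a,u}=(1-\theta)M_{y,a,u}+\frac\theta{|\cA|}\sum_{a'}M_{y,a',u},
\]
which models the same person mishearing messages at rate $\theta$. Let $\underline V(\theta)$ be the value of \eqref{eq:dp} for $M^\theta$. Let $\overline V(\theta)$ be the value with $\min_\nu$ replaced by $\max_\nu$, which is the largest $V(\mu)$ over humans within $\varepsilon$ of $M^\theta$. For each such human, the robust strategy for $M^\theta$ has ordinary optimality gap
\[
V(\mu)-J(\boldsymbol g^{\text{rob}},\mu)\le G(\theta):=\overline V(\theta)-\underline V(\theta).
\]

\begin{theorem}\label{thm:gap}
Let $\rho<1$. There are $\theta_0>0$ and $K'$, depending only on the model, such that for every system and every $\varepsilon\in(0,1)$,
\[
\frac1{\theta_0}\int_0^{\theta_0}G(\theta)\,d\theta\le K'\varepsilon^{1/(r+1)} .
\]
\end{theorem}

\begin{proof}
We first check that one constant $K\ge2$ serves in Lemma \ref{lem:imitate} for all $M^\theta$ with $\theta\le\theta_0$, if $\theta_0\le\frac12$ is small. Assumption \ref{a:pos} is preserved by averaging, and $\chi$ stays bounded below by continuity. A split $x$ of $e$ has the same successors under $M$ as the split $(x_a-\theta e/|\cA|)/(1-\theta)$ has under $M^\theta$. Thus $R_y$, $N_y$ and the concealments carry over with bounded norms. Costs grow by at most $(1-\theta)^{-k}$, so we take $\kappa_k<1/32$ and $(1-\theta_0)^k\ge\frac12$.

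Let $h=(K\varepsilon)^{1/(r+1)}$. We may assume $2h\le1/K$, since otherwise $G\le1$ gives the result. Put $\eta=\lambda=h/(1-\theta)$, so that garbling turns $M^\theta$ into $M^{\theta+h}$. Let a human $\mu'$ and a rule $\sigma$ attain $\overline V(\theta+h)$, and let $q$ be their action kernel.

The model $M^\theta$, driven by the garbled messages of $\sigma$, generates a target $(\hat q,\beta)$ with zero error in \eqref{eq:rec}. Here $\hat q$ is the prediction of $M^{\theta+h}$, so $\|q-\hat q\|\le2\varepsilon$. Hence $(q,\beta)$ is also a target. As in Theorem \ref{thm:main}, Lemma \ref{lem:imitate} gives $\underline V(\theta)\ge\overline V(\theta+h)-K\varepsilon$. Since $0\le\overline V\le1$,
\[
\int_0^{\theta_0}\!G\le\int_0^{\theta_0}\!\big(\overline V(\theta)-\overline V(\theta+h)\big)d\theta+K\varepsilon\le h+K\varepsilon .\qedhere
\]
\end{proof}

\subsection{Models that are not minimum phase}\label{sub:converse}

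When $\rho>1$, the actions reveal something about the internal state that no advice can alter. For a column vector $v$, let
\[
\spn(v)=\tfrac12(\max v-\min v)=\max\{ev:e\in\cE,\ \|e\|\le1\}.
\]

\begin{lemma}\label{lem:test}
Let $\rho>1$. For each $k$ there are column vectors $v_\emptyset$ and $(v_w)_{|w|=k}$ with $\spn(v_\emptyset)=1$ and $\sum_wP(w)\spn(v_w)\le2\rho^{-k}$, such that every $k$-step play from any row vector $b$ satisfies
\begin{equation}\label{eq:inv}
\sum_{|w|=k}e_wv_w=bv_\emptyset .
\end{equation}
\end{lemma}

\begin{proof}
Since $\kappa_k\ge\rho^k$, some $e\in\cE$ with $\|e\|\le1$ has no concealment of cost at most $B=\rho^k/2$. The terminal families of plays from $e$ form an affine space. This space misses the compact convex set of families with $e_w\in\cE$ and $\|e_w\|\le BP(w)$.

Separate the two sets strictly by a functional $\sum_we_wv_w$. It is constant on the affine space, with value greater than $B\sum_wP(w)\spn(v_w)$. It therefore vanishes on plays from $0$. Plays form a linear space, so \eqref{eq:inv} holds for some $v_\emptyset$. Finally, $\spn(v_\emptyset)\ge ev_\emptyset>B\sum_wP(w)\spn(v_w)$, and we rescale.
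\end{proof}

\begin{theorem}\label{thm:converse}
Let $\rho>1$. There are $\lambda_0,\Delta_0>0$, depending only on the model, such that for every $\varepsilon\in(0,1)$ some system has the following property. For every strategy $\boldsymbol g$ and all $0\le\eta\le\lambda\le\lambda_0$, some $\mu\in\Me$ satisfies
\[
J(\boldsymbol g,\mu)\le V^{\eta,\lambda}(\mu)-\Delta_0 .
\]
In the same system, for each $\theta\le\lambda_0$, every strategy has ordinary gap at least $\Delta_0$ for some human within $\varepsilon$ of $M^\theta$.
\end{theorem}

\begin{proof}
\emph{1) A wager.} By Assumptions \ref{a:exc} and \ref{a:auth}, there are a word $w'$ of length $m$ and $y,a,a',u$ with
\[
\Delta:=b_0M_{w'}(M_{y,a,u}-M_{y,a',u})\one>0 .
\]
The system first displays the features of $w'$ and then $y$. Let $\Omega$ be the event that the actions are those of $w'$ followed by $u$. Under the model, two message sequences give $\Omega$ probabilities that differ by $\Delta$.

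Choose $\lambda_0$ with $(m+1)\lambda_0\le\Delta/8$ and $1+\lambda_0/p^2<\rho$. Put $\varepsilon'=p\varepsilon/2$, and choose $k$ with
\[
\iota:=\frac4p\Big(\frac{1+\lambda_0/p^2}\rho\Big)^k\le\frac{\varepsilon'}2 .
\]

\emph{2) A test.} The system next runs $L$ blocks of length $k$. At the start of each block it displays a fresh uniform sign $\xi$. At each step it displays a fresh uniform pair $(y,\bar a)$. Both $\xi$ and $\bar a$ are part of $\Xi_t$. Let $W$ be the word of letters $(y,\bar a,u)$ in the block, and let $N=(|\mathcal Y||\cA|)^k$. The score of the block is
\[
\Phi=N\min_s\xi v_W(s).
\]
The payoff is $1$ if the average score is at least $\varepsilon'/2$, and $0$ otherwise.

\emph{3) The model fails the test.} Suppose that actions follow $\hat\mu$, and let $b$ be the belief at the start of a block. Fix the past, $\xi$ and any strategy. Let $e_w$ be the expectation of the current belief times the indicator of the actions of $w$, given the displayed pairs of $w$. Splitting this expectation according to the next message shows that $(e_w)$ is a play from $b$. By \eqref{eq:inv}, the final belief $\hat S$ satisfies
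\begin{equation}\label{eq:mean}
\E[N\hat Sv_W\,|\,\xi]=bv_\emptyset .
\end{equation}
Hence $\E[\Phi\,|\,\xi]\le\xi bv_\emptyset$. Since $b$ is fixed before $\xi$ is drawn, $\E[\Phi]\le0$ given the past.

\emph{4) A nearby human passes it.} Let the platform intend the displayed message $\bar a$. By Assumption \ref{a:pos}, changing one message multiplies the probability of an action sequence by at most $p^{-2}$. Each message is garbled with conditional probability at most $\lambda_0$. So, from any state, the actions of $w$ have probability at most $(1+\lambda_0/p^2)^kP(w)/p$ given its displayed pairs.

Since $\Phi\ge N\xi\hat Sv_W-2N\spn(v_W)$, Lemma \ref{lem:test} and \eqref{eq:mean} show that the model started in state $s$ has
\begin{equation}\label{eq:sand}
\xi v_\emptyset(s)-\iota\le\E_s[\Phi\,|\,\xi]\le\xi v_\emptyset(s).
\end{equation}
Let $s^+$ maximize and $s^-$ minimize $\xi v_\emptyset$, and put $\tilde b=b+\varepsilon'(\delta_{s^+}-\delta_{s^-})$. In each block, the \emph{nudged} human produces the actions of a word $w$ of received messages with probability $\tilde bM_w\one$. By Assumption \ref{a:pos}, this is within a factor $1\pm\varepsilon/2$ of $bM_w\one$. Thus each conditional action probability is at least $1-\varepsilon$ times that of the AHM, and the nudged human is in $\Me$. By linearity and \eqref{eq:sand}, its expected score given the past is at least $-\iota+\varepsilon'(2-\iota)\ge\varepsilon'$.

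\emph{5) Conclusion.} Scores are bounded. By Azuma's inequality we can choose $L$ so that the model passes, and the nudged human fails, each with probability at most $\Delta/16$. Let $\mu_1$ be nudged only after $\Omega$, and $\mu_2$ only after its complement. Otherwise both follow $\hat\mu$. They agree during the wager, so for every $\boldsymbol g$,
\[
J(\boldsymbol g,\mu_1)+J(\boldsymbol g,\mu_2)\le1+\Delta/8 .
\]
A platform that knows the human selects the better message sequence for the wager. Hence
\[
V^{\eta,\lambda}(\mu_1)+V^{\eta,\lambda}(\mu_2)\ge1+\Delta-2(m+1)\lambda_0-\Delta/8 .
\]
This proves the first claim with $\Delta_0=\Delta/4$.

For the second, note that plays of $M^\theta$ are plays of $M$, and that $M^\theta$ satisfies Assumption \ref{a:pos} with the same $p$. Ungarbled messages to $M^\theta$ act as $(\theta,\theta)$-garbled messages to $M$. Steps 3--5 therefore apply with $M^\theta$ in the definition of the two humans.
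\end{proof}

\subsection{One additional message}\label{sub:generic}

For fixed $n$ and alphabets, the matrices $(M_\ell)$ range over a polytope. ``Almost every'' refers to Lebesgue measure on this polytope.

\begin{theorem}\label{thm:generic}\label{theorem:placeholder}
Almost every model satisfies Assumptions \ref{a:pos}--\ref{a:auth}, with $m=n^2-n+1$ and $r=1$. If $|\cA|>|\cU|$, almost every model also has $\rho=0$. In that case Theorem \ref{thm:main} holds, and so does Theorem \ref{thm:gap} with the bound $K'\sqrt\varepsilon$.
\end{theorem}

\begin{proof}
If all entries are at least $p>0$, the entries of $M_\ell v$ are within a factor $p$ of each other for every $v\ge0$. This gives Assumption \ref{a:pos}. We show that each remaining property holds outside a proper algebraic subset of the complex affine space defined by $\sum_uM_{y,a,u}\one=\one$. Such a subset meets the polytope in a null set.

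\emph{1) Assumption \ref{a:auth} and the index.} Regard $\cU$ as a subset of $\cA$. Take $M_{y,a,u}=\I(a=u)I$ for $a\in\cU$, and $M_{y,a,u}=\one\one^\top/(n|\cU|)$ for other messages. This model satisfies the rank condition of Assumption \ref{a:auth}, so almost every model does.

Suppose there is a message $*\notin\cU$. For each $y$, consider the linear map that sends $(x_a)$ to its sum and its successors. It takes values in
\[
\{(e,(e_u)_u):e\one=\textstyle\sum_ue_u\one\}.
\]
For the model above it is onto: take $x_u=e_u$, $x_*=e-\sum_ue_u$ and all other $x_a=0$. Hence it is onto for almost every model. Each $e\in\cE$ then has a split whose successors all vanish, so $\kappa_1=0$.

\emph{2) Assumption \ref{a:exc}.} The case $n=1$ is trivial, so let $n\ge2$ and fix $w$. Consider the parameters for which the spanning property fails at some nonzero complex $b$. They form an algebraic set, because projection along a projective space preserves Zariski-closed sets. We find a point outside it.

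Label the messages by distinct real numbers. Let $X$ be diagonal with distinct primes on its diagonal, and let $Q=\one\one^\top-nI$. Choose nonzero numbers $\gamma_u$ with sum zero. For $\tau\ne0$, put
\[
M_{y,a,u}=(I+\tau aQ)\big(I/|\cU|+\gamma_uX/\tau\big).
\]
This point lies in the affine space because $Q\one=0$. Let $w^j$ be $w$ with its $j$th message $a_j$ changed to some $a_j'$. Let $G_j$ be the product of the first $j-1$ matrices of $w$. As $\tau\to0$,
\begin{align*}
\frac{(M_{w^j}-M_w)M_w^{-1}}{\tau(a_j'-a_j)}&=G_jQ(I+\tau a_jQ)^{-1}G_j^{-1}\\
&\to X^{j-1}QX^{1-j}.
\end{align*}
The ratios of diagonal entries of $X$ take $n^2-n+1=m$ distinct values. By Vandermonde's determinant, the span of these $m$ limits contains $I$ and every off-diagonal matrix unit. So their products with any row vector $b\ne0$ span $\mathbb C^n$. By compactness of the unit sphere, the same holds before the limit for small $\tau$. Multiplying by $M_w$ shows that the vectors $b(M_{w^j}-M_w)$ span $\mathbb C^n$.
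\end{proof}

\section{Examples}\label{sec:example}

\emph{1) A human who acts on old advice.} Let $|\mathcal Y|=1$, and let states, messages and actions take values $\pm1$. The state is the previous message, and
\[
\hat\mu(u\,|\,s,a)=\tfrac12\big(1+u(\phi_0a+\phi_1s)\big),
\]
where $\phi_0\phi_1\neq0$ and $|\phi_0|+|\phi_1|<1$. Assumptions \ref{a:pos}--\ref{a:auth} hold with $m=r=1$.

Identify $e\in\cE$ with the number $\sum_ss\,e(s)$, whose modulus is $\|e\|$. A split of $e$ has two free moments, $\psi=\sum_{s,a}a\,x_a(s)$ and $\psi'=\sum_{s,a}sa\,x_a(s)$. Its successors lie in $\cE$ exactly when $\phi_0\psi+\phi_1e=0$, and then $e_u=\frac12(\psi+u\phi_1\psi')$. The possible pairs of successors are thus those with
\begin{equation}\label{eq:ex}
e=z_+e_++z_-e_-,\qquad z_\pm=-\phi_0/\phi_1 .
\end{equation}
For fixed intended messages, $\sum_wP(w)\le1$, so $\kappa_k\ge(\max_u|z_u|)^{-k}$. Conversely, take $e_u=q(u)e/z_u$, where $q$ is the model's prediction along the intended messages from a fixed initial state. This gives $\kappa_k\le(\min_u|z_u|)^{-k}/p$. Hence
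\[
\rho=|\phi_1/\phi_0|,
\]
the modulus of the zero of $\phi_0+\phi_1z^{-1}$. Model error can be canceled if current advice weighs more than the previous advice, and cannot be if it weighs less.

The map from splits to successors is invertible here. So \eqref{eq:ex} holds for all nearby models, with $z_\pm$ varying continuously. Each of $\rho<1$ and $\rho>1$ therefore holds on an open set of models with $\cA=\cU$.

\emph{2) The same human, with silence.} Add a message $*$ under which $\hat\mu(u\,|\,s,*)=\frac12(1+u\phi_1s)$ and the state is unchanged. Take $x_*=(\phi_1/\phi_0)e$. Split the remainder between the other two messages with $\psi=-(\phi_1/\phi_0)e$ and $\psi'=0$. All successors vanish, so $\rho=0$ whatever the two weights are.

\emph{3) Trust that responds only to experience.} Let
\[
M_{y,a,u}(s,s')=\hat\mu(u\,|\,s,y,a)\,\nu_{y,u}(s,s'),
\]
with positive factors, stochastic matrices $\nu_{y,u}$, and each matrix $\hat\mu(\cdot\,|\,s,y,\cdot)$ of rank $|\cU|$. For any distribution $q$ on $\cU$, the rank condition gives a split of $e$ with successors $q(u)\,e\,\nu_{y,u}$. Choosing $q$ as in the first example shows that $\rho$ is at most the largest Dobrushin contraction coefficient of the matrices $\nu_{y,u}$. All such models are minimum phase.

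\section{Concluding Remarks}\label{sec:conclusion}

We showed that the compounding of human-model error is governed by the zero dynamics of the model. Below the threshold $\rho=1$, one level of model accuracy serves every system and every horizon, at the price of a proportional amount of garbling. Above it, no accuracy suffices. Allowing one message beyond the actions generically removes the obstruction.

We have not settled the case $\rho=1$, and our constants may be large for models that nearly violate Assumptions \ref{a:pos}--\ref{a:auth}. It also remains open whether the exponent in Theorem \ref{thm:gap} is optimal, and how the index extends to recurrent neural models with no finite-state realization.

\end{document}
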